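\documentclass{article}
\usepackage[margin=1.4in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Note on the Existence of Equilibrium Fees\\ for Constant Product Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fritsch and Wattenhofer showed that balanced constant product pools competing for a single, optimally split trade have a pure Nash equilibrium in fees, whatever the number of pools and the size of the trade.
Their proof combines the Debreu--Fan--Glicksberg theorem with a case analysis of a cubic polynomial.
We give an elementary proof that needs neither.
After a change of variable, a slightly modified best response map strictly decreases distances, and the point that it moves least is an equilibrium.
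The proof works both with and without the constraint that trade volumes are non-negative.
With the constraint, it also yields uniqueness.
\end{abstract}

\section{Introduction}
The same pair of tokens is often traded in several liquidity pools, and a trader can divide an order among them.
A pool that raises its fee therefore earns more on each token but loses volume to its rivals.
Is there a choice of fees with which every pool is content?

Fritsch and Wattenhofer \cite[Theorem 5.1]{fw} showed that there is, for balanced constant product pools and a single trade of any size.
They invoke the existence theorem of Debreu, Fan and Glicksberg, which rests on Kakutani-type fixed point theory.
To check its quasiconcavity hypothesis, they describe the level sets of a pool's revenue by a cubic inequality, distinguish two cases and count roots.

In this note, we replace both ingredients by one scaling argument.
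We describe a fee $s$ by the number $p=1/\sqrt{1-s}$.
If the numbers of its rivals change by a factor of at most $k>1$, then a pool's response, suitably defined, changes by a factor of less than $k$.
So the configuration that is closest to its own response must equal that response, as otherwise the response would be closer still.
Apart from elementary calculus, we only use that a continuous function on a compact cube attains its minimum.
For readers who prefer to take the Debreu--Fan--Glicksberg theorem for granted, the same variable gives a proof of a few lines with no cubic (Remark~\ref{rem:short}).

The argument also takes care of two technical points.
First, for two or more pools, the revenue formula in \cite{fw} tends to $-\infty$ as a pool's fee tends to $1$, so it is not continuous on the whole strategy space as the original proof requires.
Second, that formula allows negative volumes.
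We check our equilibrium against all fees in $[0,1]$, both for the formula and for the actual optimal trade.

\section{Related Work}
The model, the theorem and the formulas \eqref{eq:relaxed} and \eqref{eq:utility} below are, up to notation, from \cite{fw}.
Our variable $p$ is the reciprocal of the one substituted there.
We rederive everything we use, and we know of no other proof of the theorem.
Baggiani, Herdegen and S\'anchez-Betancourt \cite{bhs} find approximate equilibria in a different model with dynamic fees.
A closer relative is toll competition on parallel roads.
For affine latencies, Harks, Schr\"oder and Vermeulen \cite{hsv} obtain existence from Kakutani's theorem, and uniqueness under a full support assumption.

The general tools behind our proof are classical.
Contracting best responses are a standard device in oligopoly theory \cite{vives}.
The logarithmic distance we use is Thompson's metric \cite{thompson}, and the scaling property we verify is known in power control as two-sided scalability \cite{sl}; see also \cite{fjc}.
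That a distance-decreasing self-map of a compact metric space has a unique fixed point is due to Edelstein \cite{edelstein}, and we include the usual two-line argument.
Our contribution is to find a map with this property in the fee game.

\section{Model}
We work in the model of \cite{fw}.
A trader sells $t>0$ source tokens for target tokens and has $n$ pools to choose from.
The pools are \emph{balanced}: they hold the two tokens in the same ratio.
In suitable units, pool $j$ therefore holds $A_j>0$ of each token.
If it charges the fee $s_j\in[0,1]$ and is sent $x$ source tokens, it earns $s_jx$ and pays out
\begin{equation*}
    r_j(x)=A_j-\frac{A_j^2}{A_j+(1-s_j)x}
\end{equation*}
target tokens.
This is the constant product trade function.
For $s_j<1$ we put
\begin{equation*}
    p_j=\frac{1}{\sqrt{1-s_j}}\in[1,\infty),\qquad\text{so that}\qquad s_j=1-\frac1{p_j^2}.
\end{equation*}
We write $y_+=\max(y,0)$.

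\section{Optimal Trade}
\begin{definition}[Optimal Trade]
An optimal trade is a vector $x^*$ that maximizes $\sum_j r_j(x_j^*)$ among all non-negative vectors with sum $t$.
\end{definition}

A pool with fee $1$ pays out nothing.
It receives no volume unless all fees are $1$, in which case we fix an arbitrary split.
For the other pools, $r_j$ is strictly concave with
\begin{equation*}
    r_j'(x)=\Bigl(p_j+\frac{x}{A_jp_j}\Bigr)^{-2}.
\end{equation*}
At the optimum, all pools in use have the same derivative $\nu^{-2}$, where $\nu>0$, and no unused pool has a larger one.
Hence
\begin{equation}\label{eq:exact}
    x_j^*=A_jp_j(\nu-p_j)_+,\qquad \sum_j x_j^*=t.
\end{equation}
This determines $\nu$: as a function of $\nu$, any non-empty sum of such terms is continuous, zero for $\nu\le1$, strictly increasing once it is positive, and unbounded.

In \cite{fw}, the non-negativity constraint is dropped, which gives the volumes
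\begin{equation}\label{eq:relaxed}
    x_j=A_jp_j(\mu-p_j),\qquad \sum_j x_j=t,
\end{equation}
where the second equation determines $\mu$.
Since $\sum_j (x_j)_+\ge t$, we have $\nu\le\mu$, with equality if no $x_j$ is negative.
This proves the following.

\begin{observation}\label{obs:compare}
Let all fees be less than $1$.
Then $x_j^*\le(x_j)_+$ for all $j$, and $x^*=x$ if no $x_j$ is negative.
\end{observation}

\section{Optimal Fee Game}
In the \emph{optimal fee game}, pool $i$ picks $s_i\in[0,1]$ to maximize its revenue.
This is $u_i=s_ix_i$ if we follow \cite{fw}, and $u_i^*=s_ix_i^*$ if we keep the constraint.
Where some fee equals $1$, formula \eqref{eq:relaxed} is undefined and we set $x=x^*$.
(Giving a pool that deviates to the fee $1$ the limiting utility $-\infty$ would not affect the proof.)

For $n\ge2$ and fees less than $1$, the rivals of pool $i$ enter its revenue only through two numbers $d_i>0$ and $R_i>1$, defined by
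\begin{equation}\label{eq:rivals}
    A_id_i=\sum_{j\ne i}A_jp_j,\qquad \sum_{j\ne i}A_jp_j(R_i-p_j)=t.
\end{equation}
Indeed, \eqref{eq:relaxed} gives both $x_i=A_ip_i(\mu-p_i)$ and $x_i=t-\sum_{j\neq i}x_j=A_id_i(R_i-\mu)$.
Eliminating $\mu$ and multiplying by $s_i$, we get
\begin{equation}\label{eq:utility}
    u_i=A_id_i\,\varphi_{R_i,d_i}(p_i),\qquad\text{where}\quad
    \varphi_{R,d}(q)=\frac{(q-1/q)(R-q)}{q+d}.
\end{equation}

\begin{theorem}\label{thm:main}
For every $n\ge1$, all reserves $A_1,\ldots,A_n>0$ and every trade size $t>0$, the optimal fee game of balanced constant product pools has a pure Nash equilibrium.
One vector of fees is an equilibrium both for the utilities $u_i$ and for the utilities $u_i^*$.
\end{theorem}

\begin{proof}
A single pool earns $s_1t$, so $s_1=1$ is an equilibrium.
Let $n\ge2$.

\medskip\noindent\emph{The best response.}
Let $R>1$ and $d>0$.
On $[1,\infty)$, the function $\varphi=\varphi_{R,d}$ is positive exactly on $(1,R)$, and there
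\begin{equation}\label{eq:foc}
    \frac{q\,\varphi'(q)}{\varphi(q)}=\frac{q^2+1}{q^2-1}-\frac{1}{R/q-1}-\frac{1}{d/q+1}.
\end{equation}
This decreases strictly from $+\infty$ to $-\infty$, so its only zero $b=b(R,d)$ maximizes $\varphi$.
At this zero, $\frac{b}{R-b}<\frac{b^2+1}{b^2-1}<\frac{b}{b-1}$, and hence
\begin{equation}\label{eq:half}
    1<b(R,d)<\frac{1+R}{2}<R.
\end{equation}
Moreover, for $k>1$,
\begin{equation}\label{eq:scale}
    R'\le kR\ \text{ and }\ d'\le kd\quad\Longrightarrow\quad b(R',d')<k\,b(R,d).
\end{equation}
Otherwise, in passing from $b(R,d)$ to $b(R',d')$, the number $q$ would grow while $R/q$ and $d/q$ would not, and \eqref{eq:foc} would become negative.

\medskip\noindent\emph{A map that decreases distances.}
For $p\in[1,\infty)^n$, we insert positive parts into \eqref{eq:rivals} and define $\rho_i>1$ and the map $T$ by
\begin{equation}\label{eq:map}
    \sum_{j\ne i}A_jp_j(\rho_i-p_j)_+=t,\qquad T_i(p)=b(\rho_i,d_i).
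\end{equation}
Let $\delta(p,p')=\max_j|\log(p_j/p_j')|$, and suppose that $\delta(p,p')=\log k>0$.
Then
\begin{equation*}
    p_j'\,(k\rho_i-p_j')_+\ \ge\ \frac{p_j}{k}\,(k\rho_i-kp_j)_+\ =\ p_j\,(\rho_i-p_j)_+,
\end{equation*}
so the values belonging to $p'$ satisfy $\rho_i'\le k\rho_i$, and clearly also $d_i'\le kd_i$.
By \eqref{eq:scale}, $T_i(p')<kT_i(p)$.
The same holds with $p$ and $p'$ exchanged, so
\begin{equation}\label{eq:contract}
    \delta(Tp,Tp')<\delta(p,p')\qquad\text{whenever }p\ne p'.
\end{equation}

\medskip\noindent\emph{The point that moves least.}
Put $M=1+t/\min_jA_j$.
On the cube $[1,M]^n$ we have $\rho_i\le2M-1$, because $A_jp_j(2M-1-p_j)\ge t$ for every $j$.
So $T$ maps the cube into itself by \eqref{eq:half}, and it is continuous by \eqref{eq:contract}.
Let $p$ minimize $\delta(p,Tp)$ on the cube.
Then $Tp=p$, since otherwise $Tp$ would give a smaller value.

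For every $m$, we now have $p_m<\rho_m$ by \eqref{eq:half}.
Thus $\sum_jA_jp_j(p_m-p_j)_+<t$, as the term $j=m$ vanishes.
Leaving out the term $j=i$ shows that $p_m<\rho_i$ for all $m$ and $i$.
The positive parts in \eqref{eq:map} are therefore redundant, so $\rho_i=R_i$ and $p_i=b(R_i,d_i)$.
By \eqref{eq:utility}, every $u_i$ is positive at $p$, and no other fee in $[0,1)$ gives pool $i$ more.

Finally, a pool that deviates to the fee $1$ earns nothing, so $p$ is an equilibrium for the $u_i$.
All $x_j$ are positive at $p$.
By Observation~\ref{obs:compare}, we have $u_i^*=u_i$ at $p$ and $u_i^*\le(u_i)_+$ after any deviation, so $p$ is also an equilibrium for the $u_i^*$.
\end{proof}

\begin{remark}\label{rem:short}
The theorem of Debreu, Fan and Glicksberg \cite{debreu,fan,glicksberg} states that a game with finitely many players has a pure equilibrium if the strategy sets are non-empty compact intervals and each utility is continuous in all strategies and quasiconcave in the player's own.
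Granting it, the three steps above can be replaced by the following.

The numerator $Rq-q^2-R/q+1$ of $\varphi$ is concave and its denominator is positive and affine, so $\varphi$ is quasiconcave.
Hence the game \eqref{eq:utility} restricted to $[1,M]^n$ has an equilibrium, and there $R_i\le2M-1$ by \eqref{eq:rivals}.
Now $\varphi_{R_i,d_i}$ is the parabola $(q-1)(R_i-q)$, which peaks at $v=(1+R_i)/2\le M$, times the positive decreasing function $(1+1/q)/(q+d_i)$.
So $v$ earns a positive amount and no $q>M$ earns more than $v$.
The last paragraph of the proof now applies unchanged.
\end{remark}

\section{Equilibrium Fees}
Inequality \eqref{eq:contract} holds on all of $[1,\infty)^n$, so $T$ has only one fixed point.
Combined with the remark in \cite{fw} that every pool can secure some revenue, this gives a by-product.

\begin{observation}
In the setting of Theorem~\ref{thm:main}, the game with utilities $u_i^*$ has exactly one pure Nash equilibrium.
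\end{observation}

\begin{proof}
This is clear for $n=1$, so consider an equilibrium with $n\ge2$.
Not all fees are $1$, since a pool with volume at most $t/2$ would gain by charging $3/4$.
Every pool $i$ can earn a positive amount.
This is obvious if all its rivals charge $1$.
Otherwise, define $\rho_i$ by \eqref{eq:map} using the rivals with smaller fees than $1$.
Any choice $1<p_i<\rho_i$ attracts volume, because $x_i^*=0$ would force $\nu=\rho_i>p_i$, contrary to \eqref{eq:exact}.

So all $x_j^*$ are positive and all fees lie in $(0,1)$.
Then $x=x^*$, and by continuity and Observation~\ref{obs:compare}, $u_i^*=u_i$ near the equilibrium.
Thus $p_i\in(1,R_i)$ is a critical point of $\varphi_{R_i,d_i}$, which means $p_i=b(R_i,d_i)$.
From $x_i=A_id_i(R_i-\mu)>0$ we get $R_i>\mu>p_j$ for all $j$, so $R_i=\rho_i$.
Hence $p$ is the fixed point of $T$.
\end{proof}

\section{Conclusion}
For balanced constant product pools and a single trade, equilibrium fees exist because each pool's response changes less than proportionally with the strategies of its rivals, when these are measured by $1/\sqrt{1-s}$.
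The same property makes the equilibrium of the constrained game unique.
Our argument uses that all pools share in the trade at the equilibrium.
This need not hold for every trade drawn from a distribution of sizes, and we make no claim about that extension of the model in \cite{fw}.

\begin{thebibliography}{99}

\bibitem{bhs}
L.~Baggiani, M.~Herdegen and L.~S\'anchez-Betancourt.
Competition between DEXs through dynamic fees.
arXiv:2603.09669, 2026.

\bibitem{debreu}
G.~Debreu.
A social equilibrium existence theorem.
\emph{Proc. Natl. Acad. Sci. USA} 38 (1952), 886--893.

\bibitem{edelstein}
M.~Edelstein.
On fixed and periodic points under contractive mappings.
\emph{J. London Math. Soc.} 37 (1962), 74--79.

\bibitem{fan}
K.~Fan.
Fixed-point and minimax theorems in locally convex topological linear spaces.
\emph{Proc. Natl. Acad. Sci. USA} 38 (1952), 121--126.

\bibitem{fjc}
H.~R.~Feyzmahdavian, M.~Johansson and T.~Charalambous.
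Contractive interference functions and rates of convergence of distributed power control laws.
arXiv:1201.3740, 2012.

\bibitem{fw}
R.~Fritsch and R.~Wattenhofer.
A note on optimal fees for constant function market makers.
arXiv:2105.13510, 2021.

\bibitem{glicksberg}
I.~L.~Glicksberg.
A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points.
\emph{Proc. Amer. Math. Soc.} 3 (1952), 170--174.

\bibitem{hsv}
T.~Harks, M.~Schr\"oder and D.~Vermeulen.
Toll caps in privatized road networks.
arXiv:1802.10514, 2018.

\bibitem{sl}
C.~W.~Sung and K.-K.~Leung.
A generalized framework for distributed power control in wireless networks.
\emph{IEEE Trans. Inform. Theory} 51 (2005), 2625--2635.

\bibitem{thompson}
A.~C.~Thompson.
On certain contraction mappings in a partially ordered vector space.
\emph{Proc. Amer. Math. Soc.} 14 (1963), 438--443.

\bibitem{vives}
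X.~Vives.
\emph{Oligopoly Pricing: Old Ideas and New Tools}.
MIT Press, 1999.

\end{thebibliography}

\end{document}
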